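\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ov}{\overline}

\title{Aggregating Credences into Consistent Beliefs:\\ Sharp Bounds for Monotone Independent Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Kim studied the agendas on which credences cannot be aggregated, proposition by proposition, into non-degenerate deductively closed beliefs. They proposed investigating consistency as a weaker norm. We determine how much this weakening gains for monotone, independent, certainty-preserving rules with universal domain. The belief rate of a proposition is the volume of the credence vectors at which the group believes it. We prove three results. (1) The belief rates in a minimally inconsistent set sum to at most one. If three or more positive rates attain this bound, those propositions are decided almost everywhere by one individual. (2) For an anonymous group of size $n$, the geometric mean of $k\geq3$ such rates decays exponentially in $n$. We find the best exponent and show that straight averaging attains it. For $k=3$ the optimum is $(0.8414\ldots)^{n+o(n)}$. (3) The volume of suspended judgment, summed over the issues, can be zero exactly when the agenda is not quasi-blocked. Otherwise it is at least $1/6$, and at least $1/2-o(1)$ under anonymity. One agenda shows that both constants are optimal.
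\end{abstract}

\section{Introduction}

The members of an expert panel may report probabilities even though the panel must issue plain assertions. If it treats each proposition separately, logical connections between the propositions restrict what it can assert. Wang \cite{Wang} showed that requiring deductive closure on an algebra leaves only oligarchies, which believe a proposition just when all their members are certain of it. Wang and Kim \cite{WK} carried the analysis to general agendas. They ended by suggesting that closure may ask too much of a group, and that stronger impossibility results be sought under consistency or pairwise consistency.

Consistency alone does allow attractive rules. If no minimally inconsistent set has more than $k$ members, the group can believe whatever has average credence above $1-1/k$. This is the probabilistic counterpart of the familiar consistency conditions for quota rules \cite{DL07,NP07}. The difficulty is that such a rule often says nothing. The question is therefore quantitative: how much suspension of judgment is unavoidable, and could a cleverer way of combining credences avoid more of it?

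We answer this for monotone, independent, certainty-preserving rules with universal domain, measuring a rule by the volume of the credence vectors at which it yields belief. There is one result for each of the three in \cite{WK}. First, every attainable list of belief rates is attained by a single individual using Lockean thresholds. Rates that nearly exhaust the bound on three or more propositions, each with a rate bounded away from zero, require a near-dictatorship on them. Second, anonymity makes at least one of any three rates in a minimally inconsistent set exponentially small, and no anonymous rule has a better exponent than straight averaging. This holds also for independent credences with a common non-decreasing density, whenever their mean falls short of the threshold. Third, total suspension is either avoidable up to a null set or at least $1/6$, according to an exact agenda condition.

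The closest earlier results are those of Wang and Kim, those of Dietrich and List on belief binarization \cite{DL18,DL21}, and those of Nehring and Puppe on monotone judgment aggregation \cite{NP10}. They concern the existence of closed or complete rules, whereas our bounds apply to rules that are neither. Measuring a rule by the share of inputs on which it acts goes back to Coleman \cite{Col}, and Kalai \cite{Kal} used uniformly random inputs to quantify Arrow's theorem. Our main tools come from the theories of sumsets and of complete mixability. They are stated and credited where they are used.

\section{Binarizing Belief Aggregation and Belief Rates}

We use the framework of \cite{WK}. Let $W$ be a finite set of worlds. An \emph{agenda} $\cA$ is a non-empty complement-closed set of non-empty proper subsets of $W$. Its members are \emph{propositions}, and a pair $\{A,\ov A\}$ is an \emph{issue}. A set of propositions is \emph{consistent} if some world lies in all of them. It is \emph{minimally inconsistent} if it is inconsistent and all its proper subsets are consistent.

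The individuals are $N=\{1,\dots,n\}$, with $n\geq2$. A profile $\vec P=(P_1,\dots,P_n)$ consists of restrictions to $\cA$ of probability functions on $W$. A \emph{binarizing aggregator} (BA) $F$ maps profiles to belief sets $F(\vec P)\subseteq\cA$. We call $F$ \emph{admissible} if it satisfies the following five conditions.
\begin{itemize}
\item Universal Domain: $F$ is defined on every profile.
\item Certainty Preservation: if $\vec P(A)=\vec1$, then $A\in F(\vec P)$.
\item Independence: for each $A$, whether $A\in F(\vec P)$ depends only on $\vec P(A)$.
\item Monotonicity: if $A\in F(\vec P)$ and $\vec P(A)\leq\vec P'(A)$, then $A\in F(\vec P')$.
\item Collective Consistency: every $F(\vec P)$ is consistent.
\end{itemize}
Vectors are compared coordinatewise. A BA is \emph{anonymous} if permuting the individuals never changes its output. Different propositions may be decided by different criteria.

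Write $A\vDash^*B$ if $A$ and $\ov B$ are distinct members of some minimally inconsistent set. This is equivalent to the definition of conditional entailment in \cite{WK}. Let $\vDash^{**}$ be its transitive closure, and put
\[
\cH_0=\{A\in\cA: A\vDash^{**}\ov A\text{ and }\ov A\vDash^{**}A\}.
\]
The agenda is \emph{path-connected} if $A\vDash^{**}B$ for all $A,B$, \emph{negation-connected} if $\cH_0=\cA$, and \emph{blocked} if $\cH_0\neq\emptyset$. For admissible BAs, the results of \cite{WK} give the following. On a path-connected agenda, deductive closure forces an oligarchy. On a negation-connected agenda, closure and anonymity force the trivial rule, which believes only unanimous certainties. On a blocked agenda, no admissible BA is complete, that is, decides every issue at every profile. Our proofs do not use these results.

It is convenient to work with \emph{doubts} $1-P_i(A)$.

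\begin{definition}[Acceptance Region and Belief Rate]
The acceptance region of $A$ under an admissible BA $F$ is
\[
S_A=\{\vec1-\vec P(A): A\in F(\vec P)\}\subseteq[0,1]^n.
\]
The belief rate of $A$ is $b(A)=\lambda(S_A)$, where $\lambda$ is Lebesgue measure.
\end{definition}

Every vector in $[0,1]^n$ is a possible vector of doubts in $A$. Hence $S_A$ contains $\vec0$ and is a \emph{down-set}: if $\vec0\leq\vec x\leq\vec y\in S_A$, then $\vec x\in S_A$. Inside the open cube, the boundary of a down-set meets each line parallel to $\vec1$ at most once. The boundary is therefore null, and $b(A)$ is well defined. Each rate measures the criterion for one proposition, so no distribution over entire profiles is presupposed.

Call a vector of \emph{tolerances} $s\in[0,1]^{\cA}$ \emph{feasible} if $\sum_{A\in\cY}s_A\leq1$ for every minimally inconsistent $\cY$. Consider the rule
\[
\text{believe }A\quad\text{iff}\quad Q(A)>1-s_A\ \text{ or }\ Q(A)=1.
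\]
We call it a \emph{Lockean dictatorship} if $Q=P_i$ for a fixed $i$, and an \emph{averaging rule} if $Q=\frac1n\sum_iP_i$.

\begin{lemma}\label{lem:basic}
(1) Lockean dictatorships and averaging rules with feasible tolerances are admissible.

(2) Let $F$ be admissible and let $\cZ$ be a subset of a minimally inconsistent set. There are no vectors $\vec x^A\in S_A$ with $\sum_{A\in\cZ}\vec x^A\geq\vec1$.
\end{lemma}

\begin{proof}
(1) Only consistency needs an argument. Suppose all members of a minimally inconsistent $\cY$ are believed. Their complements cover $W$, so $\sum_{A\in\cY}(1-Q(A))\geq1$. Each term is at most $s_A$, and each positive term is less than $s_A$. This contradicts feasibility.

(2) Suppose such vectors exist. By adding zero vectors we may assume that $\cZ$ is itself minimally inconsistent. By lowering coordinates we may assume that the sum equals $\vec1$. For each $A\in\cZ$, choose a world $w_A$ lying in all the other members of $\cZ$. Then $w_A\notin A$. Let $P_i$ give probability $x_i^A$ to $w_A$. At this profile the vector of doubts in $A$ is $\vec x^A$, so the group believes all of $\cZ$, a contradiction.
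\end{proof}

\section{The Bound for General Rules and the Dictatorship Result}

Our first result describes all attainable belief rates and the rules that come close to the boundary. The idea is to read Lemma~\ref{lem:basic}(2) modulo $1$, as a statement about sumsets in the torus $\T^n=\mathbb R^n/\mathbb Z^n$. We use two known theorems.

\medskip\noindent
(Fact 1: Macbeath \cite{Mac}, Kneser \cite{Kne}.) For non-empty open $U,V\subseteq\T^n$,
\[
\lambda(U+V)\geq\min\{1,\lambda(U)+\lambda(V)\}.
\]

\noindent
(Fact 2: Christ and Iliopoulou \cite[Theorem 1.7]{CI}, sharpening Tao \cite{Tao}.) For each $\eta>0$ there are $\delta_0,K>0$, independent of $n$, with the following property. Let $U,V\subseteq\T^n$ be open, with $\lambda(U)$, $\lambda(V)$ and $1-\lambda(U)-\lambda(V)$ all at least $\eta$. Suppose $\lambda(U+V)\leq\lambda(U)+\lambda(V)+\delta$, where $0<\delta\leq\delta_0$. Then there are a continuous homomorphism $\chi:\T^n\to\T$ and arcs $I,J$ such that
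\[
\lambda(U\triangle\chi^{-1}(I))\leq K\delta\quad\text{and}\quad\lambda(V\triangle\chi^{-1}(J))\leq K\delta.
\]

Such a homomorphism has the form $\chi(\vec x)=\sum_im_ix_i\bmod1$ with integers $m_i$. The next lemma shows that monotonicity allows only one individual to appear in it.

\begin{lemma}\label{lem:bohr}
Let $S$ be a down-set and $R=\chi^{-1}(I)$, with $\chi$ and $I$ as above. Put $r=\lambda(R)$ and $\gamma=\lambda(S\triangle R)$. If $\gamma<r(1-r)/8$, then $\chi(\vec x)=\pm x_i$ for some $i$, and
\[
\lambda\bigl(S\triangle\{\vec x:x_i<\lambda(S)\}\bigr)\leq2\gamma.
\]
\end{lemma}

\begin{proof}
Since $0<r<1$, some $m_i$ is non-zero. Draw $\vec x$ uniformly, and obtain $\vec x'$ by redrawing coordinate $i$. Then $\chi(\vec x)$ and $\chi(\vec x')$ are independent and uniform. Let $\Omega$ be the event that $x_i<x_i'$, $\vec x\notin R$ and $\vec x'\in R$. On $\Omega$, one of the two points lies in $S\triangle R$, because $S$ is a down-set. Thus
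\[
\Pr(\Omega)\leq2\gamma<r(1-r)/4.
\]

Suppose $|m_i|\geq2$. Divide $[0,1)$ into $|m_i|$ equal intervals. Given the intervals containing $x_i$ and $x_i'$, the two values of $\chi$ are still independent and uniform. The interval of $x_i$ is strictly lower with probability at least $1/4$. So $\Pr(\Omega)\geq r(1-r)/4$, a contradiction.

Suppose $m_l\neq0$ for some $l\neq i$. Given $x_i$ and $x_i'$, each point lies in $R$ with probability $r$. The two ways for exactly one point to lie in $R$ are therefore conditionally equally likely. Exactly one point lies in $R$ with probability $2r(1-r)$, and by symmetry half of this probability has $x_i<x_i'$. So $\Pr(\Omega)=r(1-r)/2$, again a contradiction.

Hence $\chi(\vec x)=\pm x_i$. Let $f(u)$ be the volume of the slice of $S$ at $x_i=u$. Among sets depending only on $x_i$, the set $\{f(x_i)>1/2\}$ is closest to $S$. As $f$ is non-increasing, this set agrees almost everywhere with $\{x_i<c\}$ for some $c\in[0,1]$. Thus $\lambda(S\triangle\{x_i<c\})\leq\gamma$ and $|c-\lambda(S)|\leq\gamma$, which gives the claim.
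\end{proof}

\begin{theorem}[The Dictatorship Result]\label{thm:dict}
(1) For every agenda and every $n$, a vector in $[0,1]^{\cA}$ lists the belief rates of some admissible BA iff it is feasible.

(2) For every $\eta>0$ there is a constant $C_\eta$, independent of $n$ and of the agenda, with the following property. Let $F$ be admissible, and let $\cZ$ consist of at least three members of a minimally inconsistent set. Suppose that $b(A)\geq\eta$ for all $A\in\cZ$, and that $\sum_{A\in\cZ}b(A)\geq1-\varepsilon$ with $\varepsilon\geq0$. Then there is one individual $i$ such that
\[
\lambda\bigl(S_A\triangle\{\vec x:x_i<b(A)\}\bigr)\leq C_\eta\varepsilon\qquad\text{for all }A\in\cZ.
\]
\end{theorem}

\begin{proof}
(1) A Lockean dictatorship with feasible tolerances $s$ has belief rates $s$.

Conversely, let $F$ be admissible. Let $U_A$ be the interior of $S_A\cap(0,1)^n$, regarded as an open subset of $\T^n$. Its measure is $b(A)$. Let $A_1,\dots,A_k$ be distinct members of a minimally inconsistent set, all with positive rates. Then
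\begin{equation}\label{eq:zero}
0\notin U_{A_1}+\dots+U_{A_k}.
\end{equation}
Indeed, if vectors in $(0,1)^n$ sum to zero modulo $1$, every coordinate of their real sum is a positive integer, which Lemma~\ref{lem:basic}(2) excludes. For $k\geq2$, it follows that $U_{A_1}+\dots+U_{A_{k-1}}$ is disjoint from $-U_{A_k}$. Repeated use of Fact 1 gives
\[
\min\Bigl\{1,\sum_{j<k}b(A_j)\Bigr\}+b(A_k)\leq1.
\]
Since $b(A_k)>0$, we obtain $\sum_jb(A_j)\leq1$. For $k\leq1$ this is immediate, and propositions with rate zero do not affect the sum.

(2) By (1) we may assume $\eta\leq1/3$. Take $\delta_0$ and $K$ from Fact 2, and suppose first that $0<\varepsilon\leq\delta_0$ and $K\varepsilon<\eta/32$. Let $A,B\in\cZ$ be distinct, and let $U'$ be the sum of the sets $U_D$ over the remaining $D\in\cZ$. By \eqref{eq:zero}, $U_A+U_B$ is disjoint from $-U'$. Fact 1 gives
\[
\lambda(U_A+U_B)\leq1-\sum_{D\in\cZ\setminus\{A,B\}}b(D)\leq b(A)+b(B)+\varepsilon.
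\]
Also $1-b(A)-b(B)\geq\eta$, because $\cZ$ has a third member. By Fact 2, $S_A$ and $S_B$ are within $K\varepsilon$ of preimages of arcs under the same $\chi$. The measure $r$ of either preimage lies in $[\eta/2,1-\eta/2]$, so $r(1-r)/8\geq\eta/32$. Lemma~\ref{lem:bohr} now provides one index $i$ for which the desired estimate holds for both $A$ and $B$, with bound $2K\varepsilon$.

Keep $A$ fixed and vary $B$. The index cannot change, since for $i\neq l$ the sets $\{x_i<b(A)\}$ and $\{x_l<b(A)\}$ are at distance $2b(A)(1-b(A))\geq\eta>4K\varepsilon$. This proves the claim for small positive $\varepsilon$. Larger $\varepsilon$ are covered by increasing $C_\eta$. The case $\varepsilon=0$ follows by letting $\varepsilon$ tend to zero, as $N$ is finite.
\end{proof}

For example, let the largest minimally inconsistent set have $k\geq3$ members, and let all propositions be decided by the same criterion. The highest possible belief rate is then $1/k$, and up to null sets only Lockean dictatorships attain it. Three propositions are needed in part (2), since averaging with tolerance $1/2$ on a single issue gives both sides the rate $1/2$.

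\section{The Bound for Anonymous Rules and the Averaging Result}

We next add anonymity, which excludes the extremal rules of Theorem~\ref{thm:dict}. Many candidates remain, including quantiles, trimmed means and geometric pooling of the credences in a proposition. We show that none has a better exponent than the arithmetic mean. Here the uniform measure can be replaced by any density under which smaller doubts are at least as likely as larger ones.

\begin{definition}[Weighted Belief Rate]
Let $g$ be a non-increasing probability density on $[0,1]$. Write $b_g(A)$ for the probability that $n$ independent doubts with density $g$ form a vector in $S_A$. Put
\[
\rho_k(g)=\inf_{t\geq0}\ e^{t/k}\int_0^1e^{-tx}g(x)\,dx.
\]
For the uniform density we write $\rho_k$. Numerically, $\rho_3=0.8414\ldots$.
\end{definition}

Fix $k\geq3$, and assume that $g$ has mean greater than $1/k$, as the uniform density does. The function being minimized equals $1$ and has negative derivative at $t=0$. It tends to infinity, because $g$ has positive mass on $[0,1/(2k)]$. Hence $\rho_k(g)<1$, and the infimum is attained at some $t>0$. Fix this $t$ and put
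\[
\Lambda=\int_0^1e^{-tx}g(x)\,dx,\qquad h(x)=e^{-tx}g(x)/\Lambda.
\]
Then $\rho_k(g)=e^{t/k}\Lambda$. The density $h$ is non-increasing, and the first-order condition says that its mean is $1/k$. The following theorem therefore applies to it.

\medskip\noindent
(Fact 3: B.~Wang and R.~Wang \cite{WW}.) If $h$ is a non-increasing probability density on $[0,1]$ with mean $1/k$, there are random variables $V_1,\dots,V_k$, each with density $h$, such that $V_1+\dots+V_k=1$ almost surely.
\medskip

We round doubts down to multiples of $1/q$, for an integer $q\geq2$. Let $L=\{0,\dots,q-1\}$, and call $(u_1,\dots,u_k)\in L^k$ \emph{full} if $\sum_ju_j\geq q$. A \emph{scoring system} is a list of functions $\phi_1,\dots,\phi_k:L\to[0,1]$ such that $\phi_j(0)=0$ for all $j$ and $\sum_j\phi_j(u_j)\geq1$ for every full tuple.

The first lemma turns a restriction on permutations into an additive inequality. Its proof uses a configuration linear program in the style of Gilmore and Gomory \cite{GG}.

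\begin{lemma}\label{lem:lp}
Let $\vec y^1,\dots,\vec y^k\in L^n$. Suppose that their coordinates cannot be permuted, separately for each vector, so that all $n$ tuples $(y_i^1,\dots,y_i^k)$ become full. Then some scoring system satisfies
\[
\sum_{j=1}^k\sum_{i=1}^n\phi_j(y_i^j)\leq n+kq.
\]
\end{lemma}

\begin{proof}
Let $n_j(a)$ count the coordinates of $\vec y^j$ equal to $a$. Take a variable $z_u\geq0$ for each full tuple $u$, and maximize $\sum_uz_u$ subject to
\[
\sum_{u:\,u_j=a}z_u\leq n_j(a)\qquad(1\leq j\leq k,\ 1\leq a\leq q-1).
\]
There is no constraint for $a=0$. The program is feasible, and it is bounded because every full tuple has a positive entry.

Suppose an integer solution had value at least $n$, and select $n$ of its tuples, counted with multiplicity. For each $j$, match their positive $j$th entries injectively to equal coordinates of $\vec y^j$, and their zero entries to the remaining coordinates. The resulting permutations make all $n$ tuples full, contrary to the hypothesis.

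An optimal vertex has at most $k(q-1)$ non-zero variables, and rounding them down gives an integer solution. The optimum is thus at most $n+kq$. By linear programming duality, there are $\phi_j(a)\geq0$ for $a\geq1$ which, with $\phi_j(0)=0$, give every full tuple a total of at least $1$ and satisfy $\sum_{j,a}n_j(a)\phi_j(a)\leq n+kq$. Replacing each $\phi_j$ by $\min\{1,\phi_j\}$ preserves both properties.
\end{proof}

The second lemma says that, up to rounding, no scoring system has a larger average exponential moment than the doubts themselves. This is the reason averaging is optimal.

\begin{lemma}\label{lem:moment}
Let $X$ have density $g$. Every scoring system satisfies
\[
\frac1k\sum_{j=1}^k\Ex\,e^{-t\phi_j(\lfloor qX\rfloor)}\leq\Lambda\Bigl(1+\frac tq\Bigr).
\]
\end{lemma}

\begin{proof}
For $0<v\leq1$, let $a_j(v)$ be the largest $a\in L$ with $\phi_j(a)<v$. It exists because $\phi_j(0)=0$. Put $r_j(v)=(a_j(v)+1)/q$.

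If $v_1,\dots,v_k>0$ sum to $1$, the tuple $(a_j(v_j))_j$ has total score below $1$ and so is not full. Hence $\sum_j(r_j(v_j)-v_j)\leq k/q$. Substituting the variables of Fact 3 and taking expectations gives
\begin{equation}\label{eq:mix}
\sum_{j=1}^k\int_0^1e^{-tv}g(v)\bigl(r_j(v)-v\bigr)\,dv\leq\frac{k\Lambda}{q}.
\end{equation}

Every random variable $\xi$ with values in $[0,1]$ satisfies
\[
\Ex\,e^{-t\xi}=e^{-t}+t\int_0^1e^{-tv}\Pr(\xi<v)\,dv.
\]
Apply this to $\phi_j(\lfloor qX\rfloor)$ and to $X$, and subtract. Let $H$ be the distribution function of $X$. Since $\phi_j(\lfloor qX\rfloor)<v$ implies $X<r_j(v)$,
\begin{align*}
\Ex\,e^{-t\phi_j(\lfloor qX\rfloor)}-\Lambda
&\leq t\int_0^1e^{-tv}\bigl(H(r_j(v))-H(v)\bigr)\,dv\\
&\leq t\int_0^1e^{-tv}g(v)\bigl(r_j(v)-v\bigr)\,dv.
\end{align*}
The last step holds because $g$ is non-increasing. Now sum over $j$ and use \eqref{eq:mix}.
\end{proof}

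\begin{theorem}[The Averaging Result]\label{thm:anon}
Let $k\geq3$, and let $g$ be a non-increasing probability density on $[0,1]$ with mean greater than $1/k$. There is a constant $C=C(k,g)$ such that the following holds for every $n\geq2$, every agenda, and any distinct members $A_1,\dots,A_k$ of a minimally inconsistent set.

(1) Every anonymous admissible BA satisfies
\[
\Bigl(\prod_{j=1}^kb_g(A_j)\Bigr)^{1/k}\leq\rho_k(g)^n\,e^{C\sqrt{n\log n}}.
\]

(2) The averaging rule with tolerance $1/k$ on $A_1,\dots,A_k$ and $0$ elsewhere is anonymous and admissible. It satisfies $b_g(A_j)\geq\rho_k(g)^ne^{-C\sqrt n}$ for every $j$.
\end{theorem}

\begin{proof}
(1) Let $\vec X$ have independent coordinates with density $g$, and let $\vec Y=\lfloor q\vec X\rfloor$, which lies in $L^n$ almost surely. Put $T_j=\{\vec y\in L^n:\vec y/q\in S_{A_j}\}$. By monotonicity, $b_g(A_j)\leq\Pr(\vec Y\in T_j)$. By anonymity, $T_j$ is a union of permutation orbits, of which there are at most $(n+1)^q$. Choose a most probable orbit $O_j\subseteq T_j$ and a vector $\vec y^j\in O_j$. Then
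\[
b_g(A_j)\leq(n+1)^q\Pr(\vec Y\in O_j).
\]

Every permutation of $\vec y^j/q$ lies in $S_{A_j}$. By Lemma~\ref{lem:basic}(2), the vectors $\vec y^j$ therefore satisfy the hypothesis of Lemma~\ref{lem:lp}. Take the resulting scoring system and put $\Phi_j=\sum_i\phi_j(y_i^j)$. On the event $\vec Y\in O_j$ we have $\sum_i\phi_j(Y_i)=\Phi_j$. Markov's inequality gives
\[
\Pr(\vec Y\in O_j)\leq e^{t\Phi_j}\bigl(\Ex\,e^{-t\phi_j(Y_1)}\bigr)^n.
\]
Multiply over $j$ and take $k$th roots. Using $\sum_j\Phi_j\leq n+kq$, the inequality of arithmetic and geometric means, and Lemma~\ref{lem:moment}, we obtain
\begin{align*}
\Bigl(\prod_jb_g(A_j)\Bigr)^{1/k}
&\leq(n+1)^q\,e^{tn/k+tq}\,\Lambda^n(1+t/q)^n\\
&\leq\rho_k(g)^n\exp\bigl(q\log(n+1)+tq+tn/q\bigr).
\end{align*}
The choice $q=\lceil\sqrt{n/\log n}\,\rceil\geq2$ proves the bound.

(2) The tolerances sum to $1$, so they are feasible. Let $\Delta$ be the sum of $n$ independent variables with density $h$, minus $n/k$. Since $g(x)=\Lambda e^{tx}h(x)$, the standard change of measure gives
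\[
b_g(A_j)=\Pr\Bigl(\sum_iX_i<\frac nk\Bigr)
=\rho_k(g)^n\,\Ex\bigl[e^{t\Delta}\mathbf 1_{\Delta<0}\bigr]
\geq\rho_k(g)^ne^{-t\sqrt n}\Pr(-\sqrt n<\Delta<0).
\]
The last probability is positive for every $n$, and it has a positive limit by the central limit theorem. Increasing $C$ completes the proof.
\end{proof}

If the mean doubt is instead below $1/k$, the rule in (2) has $b_g(A_j)\to1$ by the law of large numbers. For these densities, then, $1-1/k$ is the critical mean credence for all anonymous admissible rules.

On a full algebra, Theorem~\ref{thm:anon} has a consequence close to the triviality result. Although there are exponentially many propositions, only quadratically many can have a non-negligible belief rate.

\begin{corollary}\label{cor:alg}
Let $|W|=w\geq3$, and let $\cA$ contain all $2^w-2$ non-empty proper subsets of $W$. Let $C$ be the constant of Theorem~\ref{thm:anon} for $k=3$ and the uniform density. Under an anonymous admissible BA, at most $\binom{w+1}{2}-1$ propositions have belief rate above $\rho_3^ne^{C\sqrt{n\log n}}$. For every $n$, some anonymous admissible BA gives that many propositions the rate $1/2$.
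\end{corollary}

\begin{proof}
Suppose more propositions exceed the bound. Together with $\emptyset$ and $W$, they form a family of more than $1+w+\binom w2$ sets. By the Sauer--Shelah lemma \cite{Sau}, a family of this size induces all eight subsets on some three worlds $w_1,w_2,w_3$. Choose a member $A_j$ that omits $w_j$ and contains the other two, and put $B=A_1\cap A_2\cap A_3$. If $B=\emptyset$, then $\{A_1,A_2,A_3\}$ is minimally inconsistent. Otherwise $\{A_1,A_2,A_3,\ov B\}$ is. Both cases contradict Theorem~\ref{thm:anon}(1).

For the example, order $W$ linearly. Give tolerance $1/2$ to the $\binom{w+1}{2}-1$ non-empty proper intervals and $0$ to all other propositions. If a minimally inconsistent set contained three intervals, there would be three worlds, each omitted by a different interval and contained in the other two. This is impossible for the middle world. The tolerances are thus feasible, and the averaging rule has the required rates.
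\end{proof}

The theorem has relatives in combinatorics. Ellis and Narayanan \cite{EN} showed that symmetry forces three-wise intersecting set families to be small, under a weaker symmetry assumption than ours. Couplings of exponentially tilted distributions with constant sum appear in the work of Kleinberg, Sawin and Speyer on sum-free sets \cite{KSS}. There they serve to construct examples, while here they give the upper bound.

\section{The Agenda Condition for Suspension of Judgment}

Our last result concerns completeness. On a blocked agenda, every admissible rule suspends judgment somewhere, but this might happen only at exact ties. We now identify the agendas on which suspension has positive volume and find the least possible amount.

\begin{definition}[Total Suspension and Quasi-blocked Agenda]
(1) For an admissible BA $F$, let $\sigma_A=1-b(A)-b(\ov A)$. The total suspension $\sigma(F)$ is the sum of $\sigma_A$ over the issues $\{A,\ov A\}$, each counted once.

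(2) An agenda is quasi-blocked if some minimally inconsistent set contains at least three members of $\cH_0$.
\end{definition}

The number $\sigma_A\geq0$ is the volume of the vectors $\vec P(A)$ at which neither $A$ nor $\ov A$ is believed. The agenda condition is due to Nehring and Puppe \cite{NP10}. In their work it governs anonymous monotone aggregation of complete binary judgments by an odd number of voters.

The following lemma shows that a low belief rate in $\cH_0$ must be paid for by suspension somewhere in the agenda.

\begin{lemma}\label{lem:path}
If $F$ is admissible and $A\in\cH_0$, then $\sigma(F)\geq\frac12-b(A)$.
\end{lemma}

\begin{proof}
If $D\vDash^*E$, Theorem~\ref{thm:dict}(1) gives $b(D)\leq1-b(\ov E)=b(E)+\sigma_E$. Take a shortest path $\ov A=D_0\vDash^*\dots\vDash^*D_m=A$. Add these inequalities along it and substitute $b(\ov A)=1-b(A)-\sigma_{D_0}$. This yields
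\[
1-2b(A)\leq\sum_{l=0}^m\sigma_{D_l}.
\]
The $D_l$ are distinct, so each issue occurs at most twice. The sum is thus at most $2\sigma(F)$.
\end{proof}

\begin{theorem}[The Suspension Result]\label{thm:susp}
Let $C$ be the constant of Theorem~\ref{thm:anon} for $k=3$ and the uniform density.

(1) If $\cA$ is not quasi-blocked, then for every $n$ some anonymous admissible BA has $\sigma(F)=0$.

(2) If $\cA$ is quasi-blocked, every admissible BA has $\sigma(F)\geq\frac16$, and every anonymous admissible BA has
\[
\sigma(F)\geq\tfrac12-\rho_3^ne^{C\sqrt{n\log n}}.
\]

(3) There is a quasi-blocked agenda with eleven issues on which, for every $n$, an admissible Lockean dictatorship has $\sigma(F)=\frac16$ and an admissible averaging rule has $\sigma(F)\leq\frac12-\rho_3^ne^{-C\sqrt n}$.
\end{theorem}

\begin{proof}
(1) We adapt the usual ordering argument for 2-satisfiability. The relation $\vDash^{**}$ is reflexive and transitive. Number its equivalence classes by distinct integers so that $A\vDash^{**}B$ implies $\nu(A)\leq\nu(B)$, where $\nu(A)$ is the number of the class of $A$. Put $d(A)=\nu(A)-\nu(\ov A)$. Let $s_A$ be $1$, $1/2$ or $0$ according as $d(A)$ is positive, zero or negative. Then $s_A+s_{\ov A}=1$, and $s_A=1/2$ exactly on $\cH_0$.

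Distinct members $A,B$ of a minimally inconsistent $\cY$ satisfy $A\vDash^*\ov B$ and $B\vDash^*\ov A$, so $d(A)+d(B)\leq0$. If one member of $\cY$ has tolerance $1$, all the others therefore have tolerance $0$. Otherwise at most two have tolerance $1/2$ and the rest have $0$. Thus $s$ is feasible. For tolerances in $\{0,1/2,1\}$ the averaging rule has $b(A)=s_A$, so its total suspension is zero.

(2) Take three members of $\cH_0$ in one minimally inconsistent set. Their smallest belief rate is at most $1/3$ by Theorem~\ref{thm:dict}(1). Under anonymity it is at most $\rho_3^ne^{C\sqrt{n\log n}}$ by Theorem~\ref{thm:anon}(1). Apply Lemma~\ref{lem:path}.

(3) Take five propositional variables $A_1,A_2,A_3,D,E$ and the six sets
\[
\cC_j=\{\ov{A_j},\ov D\}\ \ (j=1,2,3),\qquad
\cC_4=\{D,E\},\qquad \cC_5=\{D,\ov E\},\qquad \cC_6=\{A_1,A_2,A_3\}.
\]
A world is a truth assignment together with a label $c\in\{0,\dots,6\}$. If $c\geq1$, the assignment is required to falsify some member of $\cC_c$. Let $K_c$ be the proposition that the label is $c$. The agenda consists of the five variables, $K_1,\dots,K_6$, and their complements.

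The minimally inconsistent sets are the complementary pairs, the pairs $\{K_c,K_{c'}\}$ with $c\neq c'$, and the sets $\{K_c\}\cup\cC_c$. These are inconsistent and none includes another, so it suffices to show that a set including none of them is consistent. If it contains no $K_c$, it holds in a world with label $0$. If it contains $K_c$, it omits some member of $\cC_c$. Its literals then extend to an assignment falsifying that member, and it holds in the corresponding world with label $c$.

For all $j,l\in\{1,2,3\}$ we have
\[
\ov{A_j}\vDash^*D\vDash^*E\vDash^*\ov D\vDash^*A_l.
\]
For $j\neq l$ we also have $A_j\vDash^*\ov{A_l}$, and hence $A_j\vDash^*\ov{A_l}\vDash^{**}A_l\vDash^*\ov{A_j}$. So $A_1,A_2,A_3\in\cH_0$, and the agenda is quasi-blocked.

By the list of minimally inconsistent sets, the following tolerances are feasible:
\[
s_{A_j}=s_{\ov D}=\tfrac13,\qquad s_{\ov{A_j}}=\tfrac23,\qquad
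s_D=s_E=s_{\ov E}=\tfrac12,\qquad s_{K_c}=0,\qquad s_{\ov{K_c}}=1.
\]
Apart from null sets, judgment is suspended only on $D$, and exactly when $1/3\leq Q(D)\leq1/2$. For a dictator this has volume $1/6$. For averaging it has volume $\frac12-\lambda\{\vec x:\sum_ix_i<n/3\}$, and Theorem~\ref{thm:anon}(2) gives the stated bound.
\end{proof}

Quasi-blockedness is strictly stronger than blockedness. Apply the construction in (3) to two variables $D,E$ and the four sets $\{D,E\}$, $\{D,\ov E\}$, $\{\ov D,E\}$ and $\{\ov D,\ov E\}$. The resulting agenda has $\cH_0=\{D,\ov D,E,\ov E\}$, and no minimally inconsistent set contains three of these. On this agenda the impossibility result of \cite{WK} holds, yet an anonymous rule escapes it outside a null set. On a quasi-blocked agenda, by contrast, the impossibility persists when completeness is weakened to $\sigma(F)<1/6$.

\section{Discussion}

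Table~\ref{tab} compares our results with those under the stronger norms.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.4cm}|p{4.3cm}|p{7.4cm}|}
\hline
 & Closure or completeness \cite{WK} & Consistency alone\\
\hline\hline
General rules & Oligarchy on path-connected agendas & Rates in a minimally inconsistent set sum to at most $1$. Lockean dictatorships attain all feasible rates.\\
\hline
Anonymous rules & Triviality on negation-connected agendas & The best geometric mean of $k\geq3$ rates in such a set is $\rho_k^{n+o(n)}$. Averaging attains this exponent.\\
\hline
Suspension & Unavoidable on blocked agendas & At least $1/6$ on quasi-blocked agendas, and $1/2-o(1)$ under anonymity. Zero is attainable elsewhere.\\
\hline
\end{tabular}
\caption{Results for admissible BAs}
\label{tab}
\end{table}

The other norm suggested in \cite{WK}, pairwise consistency, forces no suspension. Fix a world $w_0$. Believe $A$ if its average credence exceeds $1/2$, or if it equals $1/2$ and $w_0\in A$. On every agenda this rule is anonymous, complete and pairwise consistent, and it meets the first four conditions of admissibility.

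Monotonicity cannot be removed from Theorems~\ref{thm:dict} and~\ref{thm:anon}. Take all non-empty proper subsets of three worlds. Believe the unanimous certainties, and also each two-world proposition whose average doubt lies in $(1/3,1/2)$. The average doubts in the three two-world propositions sum to $1$, which three numbers from $\{0\}\cup(1/3,1/2)$ never do. A one-world proposition is believed only when everyone is certain of that world, and then all beliefs hold there. So the rule is consistent, although all three rates tend to $1/2$.

Monotonicity also matters for the triviality theorem of \cite{WK}, which is stated without it and in that form has a counterexample. Let $n\geq3$ be odd, and take the negation-connected agenda of all two-element subsets of $W=\mathbb F_2^2$. Believe $A$ iff every $P_i(A)$ is $0$ or $1$ and an even number of them are $0$. Two believed propositions cannot be complementary. If there are two, each $P_i$ is therefore concentrated on one world $w_i$, and the group believes exactly the propositions containing $w_1+\dots+w_n$. Belief sets with at most one member are also deductively closed on this agenda. The rule is thus closed, independent and anonymous, and it respects unanimous credences of $0$ and $1$, but it is not trivial.

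Theorem~\ref{thm:anon} also needs some restriction on the density. Let $k=3$, and let doubts be uniform on $[0.25,0.3]$ with probability $0.7$ and uniform on $[0.9,1]$ otherwise. The mean doubt exceeds $1/3$. Consider believing a proposition when more than two thirds of the group have doubt below $1/3$. Any three such coalitions share a member, so this rule is consistent when minimally inconsistent sets have at most three members. Yet it yields belief with probability tending to $1$.

Two questions remain. Theorem~\ref{thm:anon} proves that averaging is optimal in the exponent, and we do not know whether it is exactly optimal for each $n$ under the uniform measure. Theorem~\ref{thm:dict} is specific to the uniform measure, and we do not know which non-anonymous rules are best for other densities.

\end{document}
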